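# Pseudo-Panel Identification: A Direct Proof from Untreated Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-panel event studies use matched childless respondents in place of the pre-birth observations that repeated cross-sections lack. Kim (2026) proves that this design identifies the average treatment effect on the treated under parallel trends, conditional no anticipation and conditional independence. That proof derives the panel difference-in-differences formula and then recovers its two unobserved terms. This paper proves the same theorem, under the same assumptions, without either stage. I show that the identifying expression exceeds the treatment effect by its own value at untreated outcomes, and that this value is zero. The proof consists of three equalities, one for each assumption. The same equalities give an exact decomposition of the bias when the assumptions fail.

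## 1 Introduction

Child penalties are usually measured by following parents through the years around a first birth, as in Kleven, Landais, and Søgaard (2019). A repeated cross-section does not allow this, because it does not reveal which childless respondents are about to become parents. Kleven (2026) and Kleven, Landais, and Leite-Mariante (2025) fill in the missing years with childless respondents who share the parents' characteristics. Theorem 1 of Kim (2026) gives conditions under which such a pseudo-panel identifies the average treatment effect on the treated (ATT).

This paper simplifies the proof of that theorem. Kim first writes the ATT as the difference-in-differences that a panel would deliver. This expression contains two means that cross-sections do not reveal: the realized baseline outcomes of the parents and of their controls. A second argument shows that matched donors reproduce the realized baseline mean of every future cohort, and this result is then integrated over each group. Baseline outcomes are thus converted from untreated to realized in the first stage and back again in the second.

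I avoid this round trip by starting from the observable expression and passing to untreated outcomes once. No anticipation says that doing so subtracts exactly the ATT. Conditional independence then removes the matching, and parallel trends sets what remains to zero. The original proof is already elementary, so the gain is modest in absolute terms. It is not only a matter of notation, however. Section 3 gives a population in which the new argument works and all three intermediate identities of the original are false.

The ingredients are familiar. The theorem and its assumptions are Kim's, in a framework adapted from Kleven (2026). Expressing the bias of a comparison as the same comparison of untreated outcomes is standard; see Heckman, Ichimura, Smith, and Todd (1998) for matching and Rambachan and Roth (2023) for event studies. Roth, Sant'Anna, Bilinski, and Poe (2023, Section 2.3) present the usual derivation of the panel formula. Botosaru and Gutierrez (2018) also study treatment status that is missing in one period, and obtain identification from a proxy variable. My contribution is to apply the untreated-outcome argument to the entire pseudo-panel expression, including its matching step. Kim's is the only complete proof of the theorem that I know, and I use it as the benchmark. I do not revisit that paper's results on estimation and inference.

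Section 2 states the theorem and compares the two arguments. Section 3 draws two consequences from the proof, and Section 4 concludes. Appendix A contains the proofs.

## 2 Framework and Identification

The setting is that of Kim (2026, Section 2). There are dates $1,\dots,T$. A person has discrete, time-invariant characteristics $X$ and a first-birth year $F$, with $F=\infty$ for those who remain childless. The potential outcome at date $r$ under a first birth in year $h$ is $Y_r(h)$. Write

$$
Y_r=Y_r(F),\qquad U_r=Y_r(\infty)
$$

for the realized and untreated outcomes. For $2\le f\le t\le T$, the target is

$$
\mathrm{ATT}(f,t)=\mathbb E[Y_t(f)-Y_t(\infty)\mid F=f]=\mathbb E[Y_t-U_t\mid F=f].
$$

Let $s=f-1$ be the baseline date. I call $\{F=f\}$ the *parents*, $\{F>t\}$ the *controls* and $\{F>s\}$ the *donors*. A *cell* $(h,x)$ is an event $\{F=h,X=x\}$ of positive probability.

As in Kim (2026), the cross-sections represent one population and the conditional means are well defined. That is, parents and controls have positive probability, and the outcomes being averaged are integrable. Cohorts in the following assumptions include $h=\infty$.

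**Assumption 1 (Parallel Trends, PT).** *For any two dates $r$ and $r'$, the mean $\mathbb E[U_r-U_{r'}\mid F=h]$ does not depend on the cohort $h$.*

**Assumption 2 (Conditional No Anticipation, NA).** *For every date $r$ and every cell $(h,x)$ with $h>r$,*

$$
\mathbb E[Y_r(h)-U_r\mid F=h,X=x]=0.
$$

**Assumption 3 (Conditional Independence, CI).** *For every date $r$ and every $x$, the mean $\mathbb E[U_r\mid F=h,X=x]$ is the same in all cells $(h,x)$ with $h>r$.*

The pseudo-panel assigns to a person with characteristics $x$ the donor mean

$$
m(x)=\mathbb E[Y_{f-1}\mid F>f-1,\,X=x].
$$

Parents and controls both belong to the donor population, so $m(X)$ is defined for both groups without a separate overlap condition.

**Theorem 1 (Identification of ATT; Kim, 2026).** *Under Assumptions 1–3, every pair $(f,t)$ with $2\le f\le t\le T$ satisfies $\mathrm{ATT}(f,t)=\theta(f,t)$, where*

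$$
\theta(f,t)=\mathbb E[Y_t\mid F=f]-\mathbb E[Y_t\mid F>t]-\mathbb E[m(X)\mid F=f]+\mathbb E[m(X)\mid F>t]. \tag{1}
$$

Expression (1) is the right-hand side of Kim's equation (5). The cross-section at date $s$ determines $m$. The cross-section at date $t$ determines the distribution of $(Y_t,X)$ among parents and among controls. Hence $\theta(f,t)$ is identified.

The proof in Appendix A.1 runs as follows. Replace every realized outcome in (1), including the one inside $m$, by the untreated outcome. The first term falls by the ATT. By NA the other three do not change, since they average outcomes measured before any birth. By CI, the matched means are now each group's own untreated baseline mean. The expression has become a difference of untreated trends, which is zero by PT.

**Remark 1 (Comparison with the original proof).** Kim (2026, Appendix A.1) proves three intermediate identities and combines them:

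$$
\mathrm{ATT}(f,t)=\mathbb E[Y_t-Y_s\mid F=f]-\mathbb E[Y_t-Y_s\mid F>t], \tag{2}
$$

$$
\mathbb E[Y_s\mid F=f]=\mathbb E[m(X)\mid F=f], \tag{3}
$$

$$
\mathbb E[Y_s\mid F>t]=\mathbb E[m(X)\mid F>t]. \tag{4}
$$

The last two rest on a further identity, derived by applying NA, CI and NA in turn:

$$
\mathbb E[Y_s\mid F=h,X=x]=m(x)\quad\text{for all cells with }h>s. \tag{5}
$$

The proof here uses none of (2)–(5). To make the comparison independent of notation, the table lists the substitutions that each proof makes.

| Substitution in a conditional mean | Assumption | Kim (2026) | This paper |
|---|---|---|---|
| $Y_t$ and $U_t$ among controls | NA | yes | yes |
| $Y_s$ and $U_s$ among donors with $X=x$ | NA | yes | yes |
| A cell's mean of $U_s$ and its donors' mean of $U_s$ | CI | yes | yes |
| Parents' and controls' untreated trends | PT | yes | yes |
| $Y_s$ and $U_s$ among parents | NA | yes | no |
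| $Y_s$ and $U_s$ among controls | NA | yes | no |
| The last two reversed, cell by cell, to obtain (5) | NA | yes | no |

**Remark 2 (Kleven's condition).** Kim's footnote 5 reports that Kleven (2026) assumes (5) directly, and I rely on that account. The footnote observes that the conclusion of Theorem 1 also follows from (5), PT and no anticipation in cohort means. For this variant the panel route is the natural one. Averaging (5) turns (1) into the right-hand side of (2). No anticipation turns that into the ATT plus a difference of untreated trends, which vanishes by PT. The detour arises under the hypotheses of Theorem 1, where (5) would first have to be derived.

## 3 Extensions

Nothing in this section is needed for Theorem 1. The examples share one design: $T=f=t=2$, $X$ is constant, and $F$ takes the values $2$, $3$ and $\infty$ with equal probability.

### 3.1 No Anticipation on Average

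The proof uses NA only through two of its consequences:

$$
\mathbb E[Y_t-U_t\mid F>t]=0,\qquad \mathbb E[Y_s-U_s\mid F>s,X=x]=0\ \text{ for all donor values }x. \tag{6}
$$

Theorem 1 therefore remains true with (6) in place of Assumption 2. Individual cohorts may anticipate a birth, provided the effects average to zero in these pools.

The route through (2)–(4) does not reach this conclusion. In the design above, let

$$
U_1=U_2=0,\qquad Y_1(2)=-1,\quad Y_1(3)=1,\qquad Y_2(2)=\delta,\quad Y_2(3)=0.
$$

Then PT, CI and (6) hold, $m=0$, and $\theta(2,2)=\delta=\mathrm{ATT}(2,2)$. The realized baseline mean is $-1$ for parents and $1/2$ for controls, so (3) and (4) fail. The right-hand side of (2) equals $\delta+3/2$, so (2) fails as well. The exact offsetting makes this example artificial. Its purpose is to show that the new proof does not use the omitted identities implicitly.

### 3.2 Bias without an Outcome Model

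Kim (2026) derives the bias from a failure of CI within an additive model. Recording the error in each step of the present proof gives a decomposition that needs no model. Define

$$
u(x)=\mathbb E[U_s\mid F>s,X=x],\qquad \Delta[Z]=\mathbb E[Z\mid F=f]-\mathbb E[Z\mid F>t].
$$

**Proposition 1 (Bias Decomposition).** *Whether or not Assumptions 1–3 hold,*

$$
\theta(f,t)-\mathrm{ATT}(f,t)=B_{\mathrm{NA}}+B_{\mathrm{CI}}+B_{\mathrm{PT}},
$$

*where*

$$
\begin{aligned}
B_{\mathrm{NA}}&=\Delta[u(X)-m(X)]-\mathbb E[Y_t-U_t\mid F>t],\\
B_{\mathrm{CI}}&=\Delta[U_s-u(X)],\\
B_{\mathrm{PT}}&=\Delta[U_t-U_s].
\end{aligned}
$$

*Each term vanishes under the assumption in its subscript alone. No two of the assumptions suffice for $\theta(f,t)=\mathrm{ATT}(f,t)$.*

The last statement shows that every proof of Theorem 1 must invoke all three assumptions. The proof in Appendix A.1 confines each to a single equality.

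## 4 Conclusion

Identification in a pseudo-panel can be proved without reconstructing the panel comparison. Evaluating the observable expression at untreated outcomes reduces the theorem to three applications of the law of total expectation. Because each application uses one assumption, the proof also shows which part of the bias each assumption removes.

## Appendix A: Technical Proofs

### A.1 Proof of Theorem 1 (Identification of ATT)

**Proof.** Recall that $s=f-1$ and $U_r=Y_r(\infty)$, and let $u(x)=\mathbb E[U_s\mid F>s,X=x]$. I claim that

$$
\begin{aligned}
\theta(f,t)-\mathrm{ATT}(f,t)
&=\mathbb E[U_t-u(X)\mid F=f]-\mathbb E[U_t-u(X)\mid F>t] &&\text{(NA)}\\
&=\mathbb E[U_t-U_s\mid F=f]-\mathbb E[U_t-U_s\mid F>t] &&\text{(CI)}\\
&=0. &&\text{(PT)}
\end{aligned}
$$

*First equality.* Subtracting the ATT changes the first term of (1) to $\mathbb E[U_t\mid F=f]$. Averaging NA over the cells of $\{F>t\}$ at date $t$ gives $\mathbb E[Y_t\mid F>t]=\mathbb E[U_t\mid F>t]$. Averaging it over the cells of $\{F>s,X=x\}$ at date $s$ gives $m(x)=u(x)$.

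*Second equality.* For fixed $x$, CI gives $U_s$ the same mean in all cells $(h,x)$ with $h>s$. This common value is the mean over their union, $u(x)$. Thus $U_s-u(X)$ has mean zero in every cell with $h>s$, and both $\{F=f\}$ and $\{F>t\}$ are unions of such cells.

*Third equality.* By PT, $U_t-U_s$ has the same mean in every cohort, and hence in every union of cohorts. $\square$

### A.2 Proof of Proposition 1 (Bias Decomposition)

**Proof.** By the definitions of $\theta$ and the ATT,

$$
\theta(f,t)-\mathrm{ATT}(f,t)=\Delta[U_t-m(X)]-\mathbb E[Y_t-U_t\mid F>t].
$$

The sum $B_{\mathrm{NA}}+B_{\mathrm{CI}}+B_{\mathrm{PT}}$ telescopes to the same expression. Each term is the left side minus the right side of the corresponding equality in Appendix A.1, and that equality used only the assumption named beside it.

For the last claim, take the design of Section 3 and let $D=\mathbf 1\{F=2\}$. The ATT is zero in each of the following cases.

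1. Let $Y_2(3)=1$ and let all other potential outcomes be zero. Then PT and CI hold, but $\theta(2,2)=-1/2$.
2. Let $Y_1(h)=Y_2(h)=D$ for every $h$. Then PT and NA hold, but $\theta(2,2)=1$.
3. Let $Y_1(h)=0$ and $Y_2(h)=D$ for every $h$. Then NA holds. CI also holds, because at date 2 it compares only cohorts $3$ and $\infty$. Again $\theta(2,2)=1$. $\square$
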